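# Minibatch Gromov-Wasserstein distances; polynomial reconstruction and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

On large datasets, the Gromov-Wasserstein (GW) distance is evaluated on minibatches. The resulting loss is not a distance, and in high dimension a small batch does not resemble the space it comes from. We prove that the laws of small batches nevertheless determine GW.

Coupling two minibatches of size $m$ optimally defines a pseudometric. Its $p$-th power is within $O(\sqrt{\log n}\,m^{-1/4})$ of $GW_p^p$ as soon as one of the two spaces has $n$ points. Both the exponent $1/4$ and the resulting batch size $\log^2 n$ are optimal. For Euclidean data and $p=2$ the error is $O(m^{-1/4})$, whatever the dimension and the number of points. These are quantitative forms of Gromov's reconstruction theorem, with batches exponentially smaller than sampling bounds require.

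In contrast, the worst-case Euclidean error of the usual minibatch loss, debiased or not, has exact order $1/\log m$, and no average over independent batches does better. Our method also improves the inverse counting lemma of graph limit theory from $1/\sqrt{\log m}$ to $m^{-1/8}$.

## 1 Introduction

The GW distance (Mémoli, 2011) compares distributions on different spaces through their internal distances. It is a nonconvex quadratic program, which is too costly for large datasets. Fatras et al. (2021) analysed its average over pairs of minibatches, proved concentration and gradient properties, and proposed a debiased version. Neither loss is a distance, and they asked whether such losses remain meaningful for comparing shapes. Their evidence was experimental.

The underlying question is how much the law of a minibatch says about a shape. By Gromov's reconstruction theorem (Gromov, 1999), the laws of the sampled distance matrices of all sizes determine a metric measure space. Exact reconstruction from bounded subsets is known for planar point sets (Pebody et al., 2003) and for generic configurations (Boutin and Kemper, 2004), but these results do not estimate GW.

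To our knowledge, the general quantitative versions of Gromov's theorem all require the batch itself to be close to the space. In the worst case this takes order $n$ points for an $n$-point space, and $\varepsilon^{-d}$ points for accuracy $\varepsilon$ in dimension $d$. The rates of empirical GW costs also deteriorate with the dimension (Zhang et al., 2024; Leung et al., 2026). The same sampling argument causes the logarithmic rate in the inverse counting lemma (Borgs et al., 2008).

In this paper we remove this requirement. The batch size need only be polynomial in the *entropy* of one of the spaces, rather than in its covering number. We deduce dimension-free polynomial rates for Euclidean data, and we show that the general bound is sharp. We also determine the order of the bias of independent minibatches, which need exponentially larger batches.

Section 2 recalls the distances. Section 3 defines the minibatch losses and gives their basic properties. Section 4 states the main results, whose proofs are in the appendix.

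## 2 Gromov-Wasserstein distance and variants

**Gromov-Wasserstein distance.** A *space* is a standard Borel probability space $(\mathcal X,\alpha)$ with a symmetric measurable cost $c:\mathcal X^2\to[0,1]$. We denote it by $\alpha$. Metric measure spaces of diameter at most one are the main example.

Let $(\mathcal Y,\beta)$ be a second space, with cost $c'$. For $p\ge1$ and a probability measure $\pi$ on $\mathcal X\times\mathcal Y$, put
$$L\big((x,y),(x',y')\big)=|c(x,x')-c'(y,y')|^p,\qquad Q(\pi)=\iint L\,d\pi\,d\pi .$$
Then $GW_p^p(\alpha,\beta)$ is the infimum of $Q$ over the set $\mathrm{Cpl}(\alpha,\beta)$ of couplings.

**Hilbertian costs.** A space is *Hilbertian* if $c(x,x')=|\Phi(x)-\Phi(x')|^2$ for a measurable map $\Phi$ into a separable Hilbert space. By Schoenberg's theorem, this includes $\|x-x'\|_2^q$ for $0<q\le2$, on any subset of any $\mathbb R^d$ with diameter at most one. It also includes $\ell_1$ distances bounded by one. Houry et al. (2026) study GW for this class of costs.

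**Cut distance.** A weaker comparison, which is the basic metric of graph limit theory, is
$$\delta_\square(\alpha,\beta)=\inf_{\pi\in \mathrm{Cpl}(\alpha,\beta)}\|c-c'\|_{\square,\pi},\qquad \|D\|_{\square,\pi}=\sup_{A,B}\Big|\iint_{A\times B}D\,d\pi\,d\pi\Big| .$$
Both $GW_p$ and $\delta_\square$ satisfy the triangle inequality.

## 3 Minibatch Gromov-Wasserstein

### 3.1 Motivating example: averaging batch plans

For the Wasserstein distance, the average of the optimal batch plans is a coupling of $\alpha$ and $\beta$. Its cost is the average batch cost, so minibatches cannot underestimate the distance in expectation.

This argument fails for GW, because $Q$ is quadratic. Different batches from two meshes may be aligned by different rotations, and the average of these alignments need not align anything. One must first reveal which alignment was used, and this distorts the marginals. Our results quantify this trade-off.

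### 3.2 Notations and definitions

The letter $C$ denotes positive absolute constants, and $a\gtrsim b$ means $a\ge b/C$. We write $H$ and $I$ for entropy and mutual information in nats, and $\mathrm{TV}\in[0,1]$ for total variation.

A minibatch $\mathbf X=(X_1,\dots,X_m)\sim\alpha^{\otimes m}$ has empirical measure $\hat\alpha$. We view it as the space $\{1,\dots,m\}$ with uniform weights and cost matrix $(c(X_i,X_j))$.

**Definition 1 (Minibatch losses).** The *independent* and *coupled* losses are
$$\overline{GW}_{m,p}(\alpha,\beta)=\mathbb E_{\alpha^{\otimes m}\otimes\beta^{\otimes m}}\,GW_p^p(\mathbf X,\mathbf Y),$$
$$\mathcal D_{m,p}^p(\alpha,\beta)=\inf_{\Gamma\in\mathrm{Cpl}(\alpha^{\otimes m},\beta^{\otimes m})}\mathbb E_\Gamma\, GW_p^p(\mathbf X,\mathbf Y).$$
The *debiased* loss is
$$\Lambda_{m,p}(\alpha,\beta)=\overline{GW}_{m,p}(\alpha,\beta)-\tfrac12\overline{GW}_{m,p}(\alpha,\alpha)-\tfrac12\overline{GW}_{m,p}(\beta,\beta).$$

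The independent and debiased losses are those of Fatras et al. (2021), for sampling with replacement. The idea of coupling minibatches is due to Nguyen et al. (2022). Xu and Wu (2026) study closely related Wasserstein distances between laws of distance matrices.

### 3.3 Loss properties

**Proposition 2.**

1. $\mathcal D_{m,p}$ is a pseudometric that depends only on the laws of the two cost matrices. Its $p$-th power is at most their total variation distance.
2. $\mathcal D^p_{m,p}\le\overline{GW}_{m,p}$. If both costs vanish on the diagonal, then $\mathcal D_{m,p}\le GW_p$.
3. If $GW_1(\alpha,\bar\alpha)\le\varepsilon$, replacing $\alpha$ by $\bar\alpha$ changes $GW_p^p$ by at most $p\varepsilon$, and $\mathcal D_{m,p}^p$ by at most $p\varepsilon+1/m$.
4. $\mathcal D_{m,1}(\alpha,\beta)=\sup_\psi\{\mathbb E\psi(\mathbf X)-\mathbb E\psi(\mathbf Y)\}$, where $\psi$ ranges over the functions of a cost matrix that are 1-Lipschitz for $GW_1$.

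*Proof.* Couplings of the cost matrices lift to couplings of the batches. So $\mathcal D_{m,p}$ is the $p$-Wasserstein distance between the matrix laws, for the ground pseudometric $GW_p\le 1$. This gives 1, and Kantorovich-Rubinstein duality gives 4.

For 2, take $\Gamma$ to be the product coupling, and then $\Gamma=\pi^{\otimes m}$.

For 3, note that $t\mapsto|t-u|^p$ is $p$-Lipschitz on $[0,1]$, and glue with a nearly optimal coupling of $\alpha$ and $\bar\alpha$. For $\mathcal D_{m,p}$, glue independently at each $X_i$ and keep the same $m\times m$ plan. The diagonal entries have total weight $1/m$. ∎

## 4 Learning shapes from minibatches: approximation and optimality

### 4.1 Reconstruction bounds

**Finite data.** The main theorem makes an assumption on only one space. The other may be, for example, an arbitrary generative model.

**Theorem 3 (Polynomial reconstruction).** Let $\alpha$ be a finite space whose weights have entropy $H$, and let $\beta$ be any space. For all $m\ge1$ and $p\ge1$,
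$$GW_p^p(\alpha,\beta)\le\mathcal D_{m,p}^p(\alpha,\beta)+\frac{6\sqrt H}{m^{1/4}}+\frac4{\sqrt m}.$$

A space with $n\ge2$ points has $H\le\log n$. So batches of size $C\varepsilon^{-4}\log^2n$ determine $GW_p^p$ between metric spaces up to $\varepsilon$. The proof reveals about $\sqrt m$ matched pairs, twice, and restores one marginal each time.

**Continuous data.** Quantization extends the bound to infinite spaces.

**Corollary 4.** Let $\beta$ be any space.

1. If $\alpha$ is a metric space covered by $(A/\varepsilon)^d$ balls of radius $\varepsilon$ for every $\varepsilon\le 1$, with $A\geq2$ and $d\ge1$, then $GW_p^p-\mathcal D_{m,p}^p\le Cp\sqrt{d\log(Am)}\;m^{-1/4}$.
2. If $\alpha$ is Hilbertian, then $GW_p^p-\mathcal D_{m,p}^p\le Cp\,m^{-1/8}$.

Together with Proposition 2(4), this gives $GW_1$ an approximate Kantorovich-Rubinstein dual. For Euclidean data, the critic needs to see only $\mathrm{poly}(1/\varepsilon)$ points at a time, in any dimension.

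The rate improves in the quadratic Euclidean case.

**Theorem 5 (Dimension-free rate).** If both spaces are Hilbertian, then
$$0\le GW_2^2(\alpha,\beta)-\mathcal D_{m,2}^2(\alpha,\beta)\le C\,m^{-1/4}.$$
For squared Euclidean costs on $\mathbb R^d$ and $\mathbb R^{d'}$, the gap is also at most $C\sqrt{dd'\log(2m)/m}$.

**Arbitrary data.** For the cut distance, no assumption is needed.

**Theorem 6 (Polynomial inverse counting).** For any two spaces and any coupling of their minibatches,
$$\delta_\square(\alpha,\beta)\le\mathbb E\,\delta_\square(\mathbf X,\mathbf Y)+C\,m^{-1/8}.$$
In particular, suppose that the homomorphism densities of every simple graph on $m$ vertices in two graphons differ by at most $2^{-m^2}$. Then their cut distance is at most $Cm^{-1/8}$.

Under the same hypothesis, the classical conclusion is $50/\sqrt{\log m}$ (Lovász, 2012, Lemma 10.32).

### 4.2 Optimality

**Theorem 7 (Lower bounds).**

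1. For all large $n=4^k$, there are two uniformly weighted $n$-point metric spaces with $GW_1\ge1/4000$ whose $m\times m$ distance matrices have laws at total variation distance $o(1)$, for all $m\le(\log_2n)^2/32$.
2. For all large $m$, there are two metric spaces with at most $m^2$ points such that $GW_2^2-\mathcal D_{m,2}^2\gtrsim m^{-1/4}(\log m)^{-9}$.
3. There is a pair of two-point spaces on the line such that $GW_2^2-\mathcal D_{m,2}^2\gtrsim m^{-1/2}$ for all large $m$.

Thus the batch size needed for small fixed accuracy on $n$-point spaces is $\Theta(\log^2n)$, and the exponent $1/4$ in Theorem 3 cannot be improved. The fixed-dimension rate in Theorem 5 is optimal in $m$ up to a factor $\sqrt{\log m}$.

### 4.3 Independent minibatches

The independent loss also converges uniformly in the dimension, but exponentially more slowly.

**Theorem 8 (Bias of independent batches).** Let $m\ge2$.

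1. For all Hilbertian spaces, $-Cm^{-1/4}\le\overline{GW}_{m,2}-GW_2^2\le C/\log m$.
2. Let $d=\lceil40\log(2m)\rceil$, and let $h$ be any real function of two $m$-tuples in $\mathbb R^d$. There are finitely supported $\alpha,\beta$ on a set of diameter one, with squared Euclidean cost, such that
$$\big|\mathbb E_{\alpha^{\otimes m}\otimes\beta^{\otimes m}}\,h-GW_2^2(\alpha,\beta)\big|\ge\frac1{32d}.$$

The loss $\Lambda_{m,2}$ is the mean of a function of batches of size $2m$. Hence $\overline{GW}_{m,2}$ and $\Lambda_{m,2}$ both have worst-case Hilbertian error $\Theta(1/\log m)$. They need batch size $e^{\Theta(1/\varepsilon)}$ for accuracy $\varepsilon$, whereas $O(\varepsilon^{-4})$ suffices for the coupled loss.

**Remark 9.** The gain concerns the size of the batches, not their number. By Theorem 8(2), any estimator that sees $K$ batches has worst-case error $\gtrsim1/\log(Km)$.

## 5 Conclusion

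The law of a small minibatch determines a shape long before a single minibatch resembles it. Coupling the batches extracts this information at a polynomial rate, while averaging over independent batches achieves only a logarithmic one.

For general finite spaces, our exponent and our dependence on the number of points are optimal. We have not determined the best exponent in the dimension-free bound of Theorem 5, which lies between $1/4$ and $1/2$. Nor do we claim that the exponent $1/8$ is optimal.

## References

- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.
- S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.
- C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.
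- M. Boutin, G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.*, 2004.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- K. Fatras, Y. Zine, S. Majewski, R. Flamary, R. Gribonval, N. Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.
- G. Houry, J. Feydy, F.-X. Vialard. Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658, 2026.
- V. Jain, A. Sah, M. Sawhney. Optimal minimization of the covariance loss. *IEEE Trans. Inf. Theory*, 2023.
- P. K. Leung, R. Okada, S. L.-H. Wong. The rate of convergence of empirical $(p,q)$-Gromov-Wasserstein distances. arXiv:2611.26499, 2026.
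- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- K. Nguyen et al. On transportation of mini-batches: a hierarchical approach. *ICML*, 2022.
- L. Pebody, A. J. Radcliffe, A. D. Scott. Finite subsets of the plane are 18-reconstructible. *SIAM J. Discrete Math.*, 2003.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- A. Xu, T. Wu. Distance-matrix Wasserstein statistics for scalable Gromov-Wasserstein learning. arXiv:2605.14981, 2026.
- M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.
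- Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 2024.

## 6 Appendix

**Outline.**

- Appendix 6.1 collects four known tools.
- Appendix 6.2 proves Theorem 3 and Corollary 4.
- Appendices 6.3 and 6.4 prove Theorems 5 and 6.
- Appendix 6.5 gives the constructions for Theorem 7.
- Appendix 6.6 proves Theorem 8.

### 6.1 Tools

**Lemma 10 (Repairing marginals).** If $\pi$ has marginals $\alpha',\beta'$, then some $\pi'\in\mathrm{Cpl}(\alpha,\beta)$ satisfies $\mathrm{TV}(\pi,\pi')\le\mathrm{TV}(\alpha,\alpha')+\mathrm{TV}(\beta,\beta')$. Moreover $|Q(\pi)-Q(\pi')|\le2\,\mathrm{TV}(\pi,\pi')$.

*Proof.* Glue $\pi$ with a maximal coupling on each side. The second claim follows from $0\le L\le1$. ∎

The next bound is in the spirit of Russo and Zou (2016).

**Lemma 11 (Conditioning a sample).** Let $\mathbf A=(A_1,\dots,A_r)\sim\nu^{\otimes r}$ have empirical measure $\hat\nu$, and let $U$ take finitely many values. Then $\sum_iI(A_i;U)\le I(\mathbf A;U)$, and
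$$\mathbb E\,\mathrm{TV}\big(\mathbb E[\hat\nu\mid U],\nu\big)\le\sqrt{I(\mathbf A;U)/(2r)}.$$

*Proof.* Independence gives $I(A_i;U)\le I(A_i;U\mid A_{<i})$, and the chain rule gives the first claim. For the second, apply Pinsker's inequality to each $\mathrm{Law}(A_i\mid U)$, average over $i$, and use Jensen's inequality. ∎

The pinning lemma is due to Montanari (2008) and to Raghavendra and Tan (2012). Linearizing a quadratic assignment problem by sampled pairs goes back to Arora et al. (2002).

**Lemma 12 (Pinning).** Let $Z_1,\dots,Z_{S+1}$ be exchangeable and finite-valued, with $I(Z_{S+1};Z_{\le S})\le B$. There is $s\in\{0,\dots,S-1\}$ such that $\pi=\mathrm{Law}(Z_{s+1}\mid Z_{\le s})$ satisfies
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Z_{s+1},Z_{s+2}\mid Z_{\le s}),\ \pi\otimes\pi\big)\le\sqrt{B/(2S)}.$$

*Proof.* By the chain rule and exchangeability, $\sum_{s<S}I(Z_{s+1};Z_{s+2}\mid Z_{\le s})\le B$. Apply Pinsker's inequality to the smallest term. ∎

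We identify a Hilbertian space with its image under $\Phi$ in $\ell_2$, translated to have mean zero. Then $|x|\le1$ almost surely.

Fix an integer $k\ge1$. Let $P$ project onto $k$ leading eigenvectors of $\Sigma=\int x\otimes x\,d\alpha$. Define $\tilde x$ by rounding the $k$ coordinates of $Px$ at random, independently and without bias, to adjacent multiples of $k^{-1/2}$. Jain et al. (2023) use rounding of this kind to control covariance loss.

**Lemma 13 (Rounding).** We have $\mathbb E[\tilde x\mid x]=Px$ and $|\tilde x|\le2$, and $\tilde x$ ranges over a fixed set of at most $e^{5k}$ values. For $X\sim\alpha$, both $(1-P)\Sigma$ and $\mathbb E(X-\tilde X)^{\otimes2}$ have operator norm at most $1/k$.

*Proof.* Rounding moves $Px$ by at most one. The number of $z\in\mathbb Z^k$ with $|z|^2\le4k$ is at most $e^{4k}(\sum_{j\in\mathbb Z}e^{-j^2})^k\le e^{5k}$.

Since $\operatorname{tr}\Sigma\le1$, the discarded eigenvalues are at most $1/k$. The rounding error is conditionally centred, with covariance at most $P/(4k)$. ∎

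### 6.2 Reconstruction theorem

**Proof of Theorem 3.** The bound is trivial for $m<16$. So let $m\ge16$ and $S=\lfloor\sqrt m\rfloor$, which gives $\frac34\sqrt m\le S\le m/4$.

Averaging $c'$ over finer and finer finite partitions shows that $\beta$ is a $GW_1$-limit of finite spaces. By Proposition 2(3), we may assume that $\beta$ is finite, at the price of an error $1/m$.

Fix any coupling of $\mathbf X$ and $\mathbf Y$, and put $G=\mathbb E\,GW_p^p(\mathbf X,\mathbf Y)$. Let $\Pi$ be an optimal $m\times m$ plan. Permute $\mathbf Y$ and the columns of $\Pi$ by one independent uniform permutation.

Given $(\mathbf X,\mathbf Y,\Pi)$, draw independently
$$W_j\sim\kappa_j:=\sum_i m\,\Pi_{ij}\,\delta_{X_i},\qquad\text{and set } Z_j=(W_j,Y_j).$$
The $Z_j$ are exchangeable. Since $\frac1m\sum_j\kappa_j=\hat\alpha$, each $W_j$ has law $\alpha$. Averaging over pairs of distinct columns gives
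$$\mathbb E L(Z_1,Z_2)\le\tfrac m{m-1}G\le G+2/m. \tag{1}$$

*Step 1: restoring the marginal $\beta$.* For $s\le S$, the independence of $Y_{\le s}$ and $Y_{>s}$ gives
$$I(Y_{>s};Z_{\le s})=I(Y_{>s};W_{\le s}\mid Y_{\le s})\le sH. \tag{2}$$
By Lemma 11 and exchangeability, $I(Y_{S+1};Z_{\le S})\le SH/(m-S)\le H$. Hence $I(Z_{S+1};Z_{\le S})\le2H$.

Take $s$ from Lemma 12, and put $U=Z_{\le s}$ and $\pi_1=\mathrm{Law}(Z_{s+1}\mid U)$. Then
$$\mathbb EQ(\pi_1)\le\mathbb EL(Z_1,Z_2)+\sqrt{H/S}. \tag{3}$$

By (2) and Lemma 11, the second marginal of $\pi_1$ is at expected distance at most $\sqrt{SH/m}$ from $\beta$. For $j>s$, the variable $W_j$ is independent of $U$ given $(\mathbf X,\mathbf Y,\Pi)$. So the first marginal of $\pi_1$ is $\mathbb E[\frac1{m-s}\sum_{j>s}\kappa_j\mid U]$, which is within $s/m$ of
$$\gamma:=\mathbb E[\hat\alpha\mid U].$$
Lemma 10 gives $\pi_2\in\mathrm{Cpl}(\gamma,\beta)$, a function of $U$, with
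$$\mathbb EQ(\pi_2)\le\mathbb EQ(\pi_1)+2S/m+2\sqrt{SH/m}. \tag{4}$$

*Step 2: restoring the marginal $\alpha$.* The measure $\gamma$ may be far from $\alpha$, because $Y_{\le s}$ may encode all of $\mathbf X$. We therefore replace $U$ by a less informative variable.

Given $U$, and independently of everything else, draw $Z_j'=(W_j',Y_j')$ i.i.d. from $\pi_2$. The second marginal of $\pi_2$ is exactly $\beta$, so the sequence $(Y_j')$ is independent of $(U,\mathbf X)$. Each $W_j'$ has law $\mathbb E\gamma=\alpha$. Therefore, for every $t$,
$$I(Z'_{S+1};Z'_{\le S})\le I(Z'_{S+1};U)\le H,\qquad I(\mathbf X;Z'_{\le t})\le tH. \tag{5}$$

Take $t<S$ from Lemma 12, and put $V=Z'_{\le t}$ and $\pi_3=\mathrm{Law}(Z'_{t+1}\mid V)=\mathbb E[\pi_2\mid V]$. Since $\mathbb EL(Z_1',Z_2')=\mathbb EQ(\pi_2)$, we get
$$\mathbb EQ(\pi_3)\le\mathbb EQ(\pi_2)+\sqrt{H/(2S)}. \tag{6}$$

The second marginal of $\pi_3$ is $\beta$. Its first marginal is $\mathbb E[\gamma\mid V]=\mathbb E[\hat\alpha\mid V]$, because $V$ and $\mathbf X$ are independent given $U$. By (5) and Lemmas 10 and 11,
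$$GW_p^p(\alpha,\beta)\le\mathbb EQ(\pi_3)+\sqrt{2SH/m}. \tag{7}$$

Combine (1), (3), (4), (6) and (7), and include the discretization error. The total error is at most
$$\frac{3+2S}m+\Big(1+\frac1{\sqrt2}\Big)\sqrt{\frac HS}+(2+\sqrt2)\sqrt{\frac{SH}m}\le\frac4{\sqrt m}+\frac{6\sqrt H}{m^{1/4}}.\qquad∎$$

**Proof of Corollary 4.** Let $\bar\alpha$ be finite with $GW_1(\alpha,\bar\alpha)\le\varepsilon$. By Theorem 3 and Proposition 2(3), the gap is at most
$$2p\varepsilon+6\sqrt{H(\bar\alpha)}\,m^{-1/4}+5m^{-1/2}.$$
For 1, project onto the centres of a cover of radius $m^{-1/2}$.

For 2, let $\bar\alpha$ be the law of $\xi=(\tilde X,\lfloor k|X|^2\rfloor)$, so that $H(\bar\alpha)\le6k$. Give it the cost $\bar c=\mathbb E[c(X,X')\mid\xi,\xi']$, where primes denote an independent copy.

Put $\bar X=\mathbb E[X\mid\xi]$. In every direction, $\bar X$ predicts $X$ at least as well as $\tilde X$, so $\|\mathbb E(X-\bar X)^{\otimes2}\|_{\rm op}\le1/k$. Each term on the right of
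$$\langle X,X'\rangle-\langle\bar X,\bar X'\rangle=\langle X-\bar X,X'\rangle+\langle\bar X,X'-\bar X'\rangle$$
therefore has second moment at most $1/k$. Hence $\mathbb E|c-\bar c|\le2/k+4/\sqrt k$. Take $k=\lceil m^{1/4}\rceil$. ∎

### 6.3 Hilbertian spaces

**Proof of Theorem 5.** The gap is nonnegative by Proposition 2(2). Write $\|\cdot\|$ for the Hilbert-Schmidt norm, and put
$$M_\pi=\int x\otimes y\,d\pi,\qquad F(\pi)=8\|M_\pi\|^2+4\int|x|^2|y|^2d\pi .$$
Expanding the squares, as in Zhang et al. (2024), gives $Q=K-F+R$, where
$$K=\iint c^2+\iint c'^2-4\int|x|^2\int|y|^2,$$
$$R=8\Big\langle\int|x|^2y,\int y\Big\rangle+8\Big\langle\int|y|^2x,\int x\Big\rangle .$$
On $\mathrm{Cpl}(\alpha,\beta)$, the term $R$ vanishes and $K$ is a constant $K_0$. Thus $GW_2^2=K_0-\sup F$.

Fix a coupling of the batches and a measurably chosen optimal plan $\hat\pi\in\mathrm{Cpl}(\hat\alpha,\hat\beta)$. The term $K$, and the bound $|R|\le8(|\int x|+|\int y|)$, involve only the marginals. So
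$$\mathbb EQ(\hat\pi)\ge K_0-\mathbb EF(\hat\pi)-Cm^{-1/2}.$$

Let $U$ be a finite-valued random operator with $\mathbb E\|M_{\hat\pi}-U\|^2\le\eta$, and put $\bar\pi=\mathbb E[\hat\pi\mid U]$. Since $M_{\bar\pi}=\mathbb E[M_{\hat\pi}\mid U]$, Pythagoras' theorem gives $\mathbb EF(\hat\pi)\le\mathbb EF(\bar\pi)+8\eta$.

By Lemma 11, each marginal of $\bar\pi$ is within $\sqrt{H(U)/(2m)}$ of its target in expectation. The functional $F$ is $C$-Lipschitz in total variation. Lemma 10 thus yields
$$GW_2^2(\alpha,\beta)-\mathbb EQ(\hat\pi)\le8\eta+C\sqrt{(1+H(U))/m}. \tag{8}$$

*Finite dimension.* Let $U$ be the point nearest to $M_{\hat\pi}$ in an $m^{-1/4}$-net of the unit ball of $\mathbb R^{d\times d'}$. Then $\eta=m^{-1/2}$ and $H(U)\le dd'\log(3m^{1/4})$. This proves the second bound.

*Any dimension.* Given $\hat\pi$, draw $k$ independent pairs $(x_i,y_i)$ from it. Round all the points independently as in Lemma 13, using the projections $P$ of $\alpha$ and $P'$ of $\beta$. Put
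$$U=\frac1k\sum_{i\le k}\tilde x_i\otimes\tilde y_i .$$
Then $H(U)\le10k^2$. The conditional mean of $U$ is $PM_{\hat\pi}P'$, and its conditional variance is at most $16/k$.

Applying Cauchy-Schwarz to each coordinate of $y$ gives
$$\|(1-P)M_{\hat\pi}\|^2\le\|(1-P)\hat\Sigma(1-P)\|_{\rm op}\int|y|^2d\hat\beta\le\frac1k+\|\hat\Sigma-\Sigma\|,$$
where $\hat\Sigma=\int x\otimes x\,d\hat\alpha$. The last term has mean at most $m^{-1/2}$. The same bound holds for $M_{\hat\pi}(1-P')$.

So we may take $\eta=18/k+2m^{-1/2}$. Choose $k=\lceil m^{1/4}\rceil$ in (8). ∎

### 6.4 Cut distance

We use two published results.

- *Weak regularity* (Frieze and Kannan, 1999). For $0<\varepsilon\le1$, every space has a partition into at most $e^{C/\varepsilon^2}$ cells whose averaged cost $\bar c$ satisfies $\|c-\bar c\|_{\square,\alpha}\le\varepsilon$.
- *Sampling the cut norm* (Lovász, 2012, Lemma 10.6, following Alon et al., 2003). If $D$ is symmetric and $|D|\le1$, the expected normalized cut norm of $(D(X_i,X_j))_{i,j\le m}$ is at most $\|D\|_{\square,\alpha}+Cm^{-1/4}$.

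**Proof of Theorem 6.** By these results and the triangle inequality, we may assume that both spaces are finite, with $B:=\log(|\mathcal X||\mathcal Y|)\le C/\varepsilon^2$. This costs an error $C(\varepsilon+m^{-1/4})$.

Let $\hat\pi$ be the image on $\mathcal X\times\mathcal Y$ of an optimal plan for $\delta_\square(\mathbf X,\mathbf Y)$. Given $\hat\pi$, draw $Z_j$ i.i.d. from it. Apply Lemma 12 with $S=\lceil\sqrt m\rceil$, and put $U=Z_{\le s}$ and $\bar\pi=\mathbb E[\hat\pi\mid U]$.

Then $\bar\pi^{\otimes2}$ is within $\sqrt{B/(2S)}$ of $\mathbb E[\hat\pi^{\otimes2}\mid U]$ in expectation. The two sets attaining $\|c-c'\|_{\square,\bar\pi}$ are functions of $U$. Hence
$$\mathbb E\|c-c'\|_{\square,\bar\pi}\le\mathbb E\,\delta_\square(\mathbf X,\mathbf Y)+C\sqrt{B/S}.$$
We have $H(U)\le SB$, and the cut norm is 4-Lipschitz in $\pi$ for total variation. So Lemmas 10 and 11 repair the marginals at a cost $C\sqrt{SB/m}$. The total error is $C(\varepsilon+\varepsilon^{-1}m^{-1/4})$. Take $\varepsilon=m^{-1/8}$.

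For graphons, consider the two random graphs with edge probabilities $c(X_i,X_j)$ and $c'(Y_i,Y_j)$. By inclusion-exclusion, their laws are within $2^{2\binom m2}2^{-m^2}=2^{-m}$ in total variation. Couple them maximally, and lift this to a coupling of the batches.

By Hoeffding's inequality and a union bound over the $4^m$ cuts, each graph is at expected cut distance at most $Cm^{-1/2}$ from its cost matrix. Thus $\mathbb E\,\delta_\square(\mathbf X,\mathbf Y)\le Cm^{-1/2}$, and the first claim applies. ∎

### 6.5 Lower bounds

#### Proof of Theorem 7(1)

We use a parity twist in the spirit of Cai et al. (1992). Give $\mathbb F_2^k\times\mathbb F_2^k$ the uniform measure and the nondegenerate form
$$\omega\big((u,a),(u',a')\big)=u\cdot a'+u'\cdot a .$$
For $f:\mathbb F_2^k\to\mathbb F_2^k$ and $e:\mathbb F_2^k\to\mathbb F_2$, put $\chi_e(u,a)=f(u)\cdot a+e(u)$. Reading $\omega$ and $\chi_e$ as integers in $\{0,1\}$, define the space $\alpha_e$ by
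$$d_e(x,x')=\tfrac12+\tfrac1{10}\big(\omega(x,x')+2\chi_e(x)+2\chi_e(x')\big)\qquad(x\ne x').$$
This is a metric, since its nonzero values lie in $[\frac12,1]$. It suffices to treat $m=\lfloor k^2/8\rfloor$.

*The batches agree.* Let $(u_i,v_i)_{i\le m}$ be i.i.d. uniform. Consider the linear forms $B\mapsto v_i^\top Bu_i$ on symmetric $k\times k$ matrices. By orthogonality of characters, the expected number of nonempty subsets of these forms that sum to zero is
$$\mathbb E_B\big(1+2^{-\operatorname{rank}B}\big)^m-1\le(1+2^{-k/8})^m-1+2^m2^{-k^2/4}=o(1).$$
Here $B$ is uniform, and we used that at most $2^{k^2/4}$ matrices have rank at most $k/8$.

For a uniformly random $f$, the pairs $(u_i,f(u_i))$ are within $m^22^{-k}$ of being i.i.d. uniform. So we can fix $f$ such that the forms $f(u_i)^\top Bu_i$ are linearly independent with probability $1-o(1)$.

Now take any $e$, and let $X_i=(u_i,a_i)$ be a uniform batch. When the forms are independent, choose a symmetric $B$, depending only on $u_1,\dots,u_m$, such that $f(u_i)^\top Bu_i=e(u_i)$ for all $i$. Otherwise take $B=0$.

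Then $Y_i=(u_i,a_i+Bu_i)$ is again a uniform batch. This shear is a bijection that preserves $\omega$, and in the first case $\chi_e(Y_i)=\chi_0(X_i)$. So the distance matrices sampled from $\alpha_0$ and $\alpha_e$ coincide with probability $1-o(1)$.

*The spaces are far apart for some $e$.* Put $\varepsilon=1/200$. Suppose that a coupling $\pi$ of $\alpha_0$ and $\alpha_e$ has $GW_1$ cost less than $\varepsilon/20=1/4000$. Write $\Delta=\chi_0(x)-\chi_e(y)$.

Distinct distances differ by at least $1/10$. So for large $k$, two independent pairs from $\pi$ satisfy $\omega(x,x')=\omega(y,y')$ and $\Delta+\Delta'=0$ with probability at least $1-\varepsilon$. With $\theta=\pi(\Delta\ne0)$, we have
$$\mathbb P(\Delta+\Delta'\ne0)\ge2\theta(1-\theta)+\theta^2/2\ge\theta/2,$$
so $\theta\le2\varepsilon$.

Draw $s=20k$ pairs $(x_i,y_i)$ from $\pi$. By Hoeffding's and Markov's inequalities, both of the following hold with positive probability:

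- The words $(\omega(x,x_i))_{i\le s}$ of any two distinct points differ in at least $s/4$ places.
- Under $\pi$, the words $(\omega(x,x_i))_i$ and $(\omega(y,y_i))_i$ differ in at most $2\varepsilon s$ places on average.

Fix such pairs, and let $\phi(y)$ be the point $x$ whose word is nearest to that of $y$. Then $\pi(\phi(y)\ne x)\le16\varepsilon$. So $\chi_e$ differs from $\chi_0\circ\phi$ on a fraction at most $18\varepsilon<1/8$ of the points.

The map $\phi$ depends only on the $s$ pairs, so there are at most $n^{2s}=2^{80k^2}$ such maps. Two functions $e$ associated with the same $\phi$ differ on at most a quarter of $\mathbb F_2^k$. By Hoeffding's inequality, each $\phi$ therefore accounts for a fraction at most $\exp(-2^k/8)$ of all $e$. For large $k$, some $e$ is left over. ∎

#### Proof of Theorem 7(2)

In this construction, sampling noise shifts mass along long chains at no cost, and a second group of points profits from the shifts. A coupling of the full spaces must pay to imitate them.

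Let $N$ be a power of two in $[\sqrt m,2\sqrt m)$, and let $\ell=\lfloor m^{1/4}/\log^2m\rfloor$. Let $A$ be an $N\times N$ Hadamard matrix, and put $G=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$.

*The core.* Define a law $\alpha$ on pairs $(j,x)$ and a law $\beta$ on pairs $(j,y)$. Under both, $j$ is uniform in $\{1,\dots,2N\}$.

- For $j\le N$ (a *chain*), $x$ is uniform in $\{0,\dots,\ell-1\}$, and $y$ is distributed as $x$ plus an independent fair bit.
- For $j>N$, both $x$ and $y$ are fair bits.

Call $((j,x),(j',y))$ *legal* if $j=j'$ and either $j>N$ or $y-x\in\{0,1\}$. With $\mathrm{Ham}$ the Hamming distance of binary expansions, the nonnegative integer
$$\kappa=\mathrm{Ham}(j,j')+\mathbf 1_{j\le N}\,\mathrm{Ham}(x,y)\,\mathrm{Ham}(x+1,y)$$
vanishes exactly on legal pairs. Expanding in bits gives
$$2\kappa=\sum_{r=1}^kf_r(j,x)\,g_r(j',y),$$
where $f_r,g_r$ take values in $\{0,1\}$ and $k$ has order $\log^2m$.

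Define the kernels $a((j,x),(j',x'))=(-1)^{x+x'}$ and $b((j,y),(j',y'))=G_{jj'}(-1)^{y+y'}$. We claim that every $\pi\in\mathrm{Cpl}(\alpha,\beta)$ satisfies
$$J(\pi):=\iint ab\,d\pi\,d\pi-4\int\kappa\,d\pi\le\frac\ell{4N}. \tag{9}$$

Let $\theta$ be the illegal mass. Let $s_j$ be the integral of $(-1)^{y-x}$ over the legal pairs with index $j$, so that $|s_j|\le1/(2N)$.

On a legal pair in a chain, $(-1)^{y-x}=(1+2x)-2y$. In each chain, $1+2x$ and $2y$ have the same mean, and both lie in $[0,2\ell]$. Only illegal mass can upset this balance, so $\sum_{j\le N}|s_j|\le4\ell\theta$. Therefore
$$s^\top Gs\le2\sqrt N\,|s_{\le N}|\,|s_{>N}|\le|s_{\le N}|\le\sqrt{2\ell\theta/N}.$$
It follows that $J\le\sqrt{2\ell\theta/N}+2\theta-4\theta\le\ell/(4N)$, which is (9).

*Embedding in a GW problem.* Add $k$ new points $1,\dots,k$ to each core. Give each new point, and the whole core, mass $w=1/(k+1)$. Call the resulting laws $\alpha^+$ and $\beta^+$.

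Extend $a$ and $b$ symmetrically by $a(\cdot,r)=f_r$ and $b(\cdot,r)=-g_r$, and by zero between new points. Put $\chi=0$ on the cores and $\chi(r)=r$. Before rescaling, the costs are
$$c(z,z')=a(z,z')+5\chi(z)+5\chi(z'),\qquad c'(z,z')=b(z,z')+5\chi(z)+5\chi(z').$$

Given a coupling of $\alpha^+$ and $\beta^+$, let $\Delta$ be the difference of the two values of $\chi$, and put $\tau=\mathbb P(\Delta\ne0)$. Since $\Delta$ is a centred integer variable and $|a-b|\le2$,
$$\iint(c-c')^2\ge\iint(a-b)^2+50\,\mathbb E\Delta^2-40\,\mathbb E|\Delta|\ge\iint(a-b)^2+10\tau .$$
Recoupling the mass $\tau$ within the level sets of $\chi$ changes $\iint(a-b)^2$ by at most $8\tau$. So an optimal coupling preserves $\chi$.

Such a coupling has cost $K-2w^2J(\pi)$, where $K=\iint a^2+\iint b^2$ under $\alpha^+,\beta^+$, and $\pi$ is its normalized restriction to the cores. By (9),
$$GW_2^2\ge K-\frac{w^2\ell}{2\sqrt m}. \tag{10}$$

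*Coupling the batches.* At each position $i\le m$, give both batches the same new point or the same core index $j_i$, drawn from the common law. If $j_i\le N$, draw $x_i$ and $y_i$ independently, and put $\zeta_i=1+2x_i-2y_i$. For $j>N$, set
$$T_j=\sum_{i:\,j_i\le N}G_{j_ij}\,\zeta_i .$$
If $j_i>N$, draw a fair bit $x_i$. Put $y_i=x_i$ when $T_{j_i}\ge0$, and $y_i=1-x_i$ otherwise. Given the indices and the chain data, these $y_i$ are independent fair bits. So both batches have the correct law.

Within each chain, match the $x$'s to the $y$'s in increasing order. Match every other position to itself.

A chain is matched legally if its empirical distribution functions satisfy $F_x(t-1)\le F_y(t)\le F_x(t)$ for $0\le t<\ell$. The three means are $t/\ell$, $(t+\frac12)/\ell$ and $(t+1)/\ell$. Each chain receives on average $wm/(2N)\gtrsim\ell^2\log^2m$ points. By Chernoff's and Hoeffding's inequalities, all pairs are legal except with probability at most $m^{-3}$, for large $m$.

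When all pairs are legal, every product $f_rg_r$ vanishes on them. Also, the sum of $(-1)^{y-x}$ over a chain equals the sum of its $\zeta_i$. Hence the sum of $ab$ over all ordered couples of matched pairs is
$$2\sum_{i:\,j_i>N}|T_{j_i}| .$$

Given the indices, the $\zeta_i$ are independent and centred, with $|\zeta_i|\le2\ell$ and variance at least $(\ell^2-1)/3$. Comparing second and fourth moments gives $\mathbb E|T_j|\gtrsim\ell\sqrt{m'}$ when there are $m'$ chain points. With probability at least $1/2$, at least $wm/4$ positions have $j_i\le N$ and at least $wm/4$ have $j_i>N$. Therefore
$$\mathcal D_{m,2}^2\le K+\frac Cm-\frac{w^{3/2}\ell}{C\sqrt m}. \tag{11}$$
Since $w$ has order $\log^{-2}m$, (10) and (11) give a gap $\gtrsim m^{-1/4}\log^{-5}m$.

*Passing to metrics.* Replace $c$ by $\frac34+c/(44k)$, which lies in $[\frac12,1]$, and do the same for $c'$. The gap becomes $\gtrsim m^{-1/4}\log^{-9}m$.

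Finally, split every point into $m$ copies of equal mass, and set the diagonal costs to zero. This gives metric spaces with at most $m^2$ points. Each space moves by at most $1/m$ in $GW_1$, so by Proposition 2(3) the gap changes by $O(1/m)$. ∎

#### Proof of Theorem 7(3)

Put the weights $(\frac12,\frac12)$ and $(\frac14,\frac34)$ on $\{0,1\}$. A coupling with $\pi(x\ne y)=\theta$ costs $2\theta(1-\theta)$. Since $\theta\in[\frac14,\frac34]$, we get $GW_2^2=3/8$.

Let $\hat a$ be the smaller empirical weight of the first batch, and let $\hat b$ be the empirical weight of the light atom in the second. The batches can be matched at cost $2\theta(1-\theta)$ with $\theta=|\hat a-\hat b|$. We have
$$\mathbb E\theta=\tfrac14-(1+o(1))(2\pi m)^{-1/2},$$
and Jensen's inequality concludes. ∎

### 6.6 Independent minibatches

**Proof of Theorem 8(1).** The lower bound follows from Theorem 5 and Proposition 2(2).

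For the upper bound, let $(X,Y)\sim\pi\in\mathrm{Cpl}(\alpha,\beta)$. The label $\xi=(\tilde X,\tilde Y,\lfloor k|X|^2\rfloor)$ takes $N\le(k+1)e^{10k}$ values. Let $\pi'\in\mathrm{Cpl}(\alpha,\beta)$ be obtained by drawing $\xi$, and then drawing $X$ and $Y$ independently from their conditional laws. In the notation of Appendix 6.3,
$$M_\pi-M_{\pi'}=\mathbb E\big[(X-\mathbb E[X\mid\xi])\otimes(Y-\mathbb E[Y\mid\xi])\big].$$
By Lemma 13 and Cauchy-Schwarz, its operator norm is at most $1/k$. The nuclear norm of $M_\pi$ is at most one, so
$$\|M_\pi\|^2-\|M_{\pi'}\|^2\le2\langle M_\pi,M_\pi-M_{\pi'}\rangle\le2/k .$$
The integral of $|x|^2|y|^2$ changes by at most $1/k$. Hence $Q(\pi')\le Q(\pi)+20/k$.

Generate the two independent batches by first drawing their labels. Match them by a permutation that depends only on the labels and pairs as many equal labels as possible. The fraction $\theta$ of unequal pairs is the total variation distance between the two empirical label laws, so $\mathbb E\theta\le\sqrt{N/m}$.

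Given all labels, two distinct correctly matched pairs have expected loss $\bar L(\xi_i,\xi_{i'})$. Here $\xi_i,\xi_{i'}$ are labels of the first batch, and $\bar L\ge0$ is a fixed function with mean $Q(\pi')$. Thus
$$\overline{GW}_{m,2}\le Q(\pi')+2\,\mathbb E\theta\le Q(\pi)+20/k+2\sqrt{N/m}.$$
Take $k=\lceil(\log m)/30\rceil$ and minimize over $\pi$. ∎

**Proof of Theorem 8(2).** Let $\alpha$ be the law of $\sigma/(2\sqrt d)$, where $\sigma$ is uniform in $\{\pm1\}^d$. Its cost is $\frac12-\frac1{2d}\langle\sigma,\sigma'\rangle$. Put $N_1=(2m)^{10}$, so that $d\ge4\log N_1$.

*Small spaces are far from $\alpha$.* Let $\beta$ have at most $N_1$ points, and take any coupling $(\sigma,Y)$. Put $\bar\sigma=\mathbb E[\sigma\mid Y]$ and $B=\mathbb E\,\bar\sigma\bar\sigma^\top$. The eigenvalues of $B$ lie in $[0,1]$. By Pinsker's inequality and Lemma 11, $\operatorname{tr}B\le2\log N_1\le d/2$.

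The cost of the coupling is at least the expected conditional variance of $c$ given $(Y,Y')$, which is $(d-\|B\|^2)/(4d^2)$. Since $\|B\|^2\le\operatorname{tr}B$,
$$GW_2^2(\alpha,\beta)\ge\frac1{8d}. \tag{12}$$

*No function of the batches detects this.* We follow the polynomial method of Zhandry (2012). Suppose that $\mathbb Eh$ has error at most $\delta\le1$ for all pairs of laws on the cube.

Let $\beta_N$ be the empirical measure of $N$ draws from $\alpha$. Let $g(1/N)$ be the mean of $h$ under $\alpha^{\otimes m}\otimes\beta_N^{\otimes m}$, averaged over $\beta_N$.

The $m$ indices drawn in $\{1,\dots,N\}$ form a given partition with $r$ blocks with probability $N^{r-m}\prod_{i<r}(1-i/N)$. So $g$ is a polynomial of degree less than $m$, and $g(0)$ is the mean of $h$ for the pair $(\alpha,\alpha)$. By the assumption on $h$ and (12),
$$|g(0)|\le\delta,\qquad|g(1/N)|\le2\ \text{ for all }N,\qquad g(1/N_1)\ge\frac1{8d}-\delta .$$

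Put $N_0=4m^2$. On $[0,1/N_0]$, Markov's polynomial inequality gives $\sup|g'|\le2m^2N_0\sup|g|$. Every point of this interval is within $N_0^{-2}$ of some $1/N$ with $N\ge N_0$. Hence $\sup|g|\le2+\frac12\sup|g|$, and so $\sup|g'|\le32m^4$.

It follows that
$$|g(1/N_1)-g(0)|\le\frac1{32m^6}\le\frac1{16d}.$$
Therefore $2\delta\ge1/(16d)$. The worst error is attained, by compactness, and this proves the claim. ∎
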